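\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\PF}{\Pr\nolimits_F}

\title{On the incompatibility of admissibility and monotonicity\\ for bounds on the mean from an i.i.d.\ sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider lower confidence bounds for the mean of a distribution on a known subset of $[0,1]$, computed from $n$ i.i.d.\ observations. One would like such a bound to be admissible. One would also like it to be monotone, so that raising an observation never lowers the bound. We show that these requirements conflict for every $n\ge4$ and every confidence level. There is a support of eight points on which no monotone bound is admissible. On the whole interval $[0,1]$, no continuous monotone bound is admissible. Moreover, every valid, continuous, strictly monotone bound on $[0,1]$ is dominated by another bound with the same three properties, with strict improvement on an open set of samples. For $n\le2$, in contrast, an explicit continuous and strictly monotone bound is admissible on every support and is the greatest valid monotone bound. The case $n=3$ is left open.
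\end{abstract}

\tableofcontents

\section{Introduction}

Let $F$ be an unknown distribution on a known set $S\subseteq[0,1]$. Given $n$ independent draws from $F$, we want a lower bound on its mean that is wrong with probability at most $\alpha$, whatever $F$ may be. Many such bounds are known, including those of \citet{Hoeffding1963}, \citet{Anderson1969} and \citet{Gaffke2005}. The validity of the last was proved by \citet{VlassisThomas2026}. All three are continuous functions of the sample, and all three are \emph{monotone}: larger observations never give a smaller bound. It is natural to hope that the search for stronger bounds ends at a bound of the same kind that is \emph{admissible}, meaning that it cannot be raised anywhere without losing validity. We prove that for $n\ge4$ there is no such bound.

Our starting point is the work of \citet{LMB2025} on finite supports. Following \citet{Buehler1957}, they attach to each total order of the sample space the greatest valid bound consistent with it. They prove that the admissible bounds are exactly the Buehler bounds whose ties cannot be broken by reordering. They remark that an admissible bound need not respect the natural, coordinatewise order on samples. They also ask which orders give admissible bounds, and how the theory extends to uncountable supports. Our results show that an admissible bound may be \emph{forced} to violate the natural order, and that on an interval it must either do so or be discontinuous.

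The closest other work is that of \citet{Ming2026}, who allow independent observations with different distributions. They show that Gaffke's $p$-value is inadmissible for $n\ge2$ and find an admissible, continuous, monotone improvement for $n=2$. For general $n$ they construct semicontinuous improvements that are admissible \emph{within} the class of symmetric monotone rules. \citet{BLM2026} show that Gaffke's bound is optimal among bounds consistent with its own order. For the difference of two proportions, \citet{Wang2010} builds a monotone order inductively and obtains admissibility within a restricted class when there are no ties. None of these results decides whether a monotone bound on the mean can be admissible among all valid bounds for general $n$. Improvements of monotone tests by non-monotone ones are known in other problems, such as partial conjunction testing \citep{WangOwen2019}.

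We establish the following results for every $\alpha\in(0,1)$.

\begin{itemize}
\item \textbf{No continuous monotone bound on an interval is admissible.} Theorem~\ref{thm:interval}(a) proves this for $S=[0,1]$ and every $n\ge4$.
\item \textbf{Improvement within the regular class never ends.} By Theorem~\ref{thm:interval}(b), for $n\ge4$ the class of valid, continuous, strictly monotone bounds on $[0,1]$ has no maximal element. The improvement occurs with positive probability under every distribution of full support.
\item \textbf{On a finite support, all natural orders can fail.} For every $n\ge4$, Theorem~\ref{thm:finite} gives a support of eight points on which no monotone bound is admissible. No total order extending the natural order has an admissible Buehler bound there.
\item \textbf{No conflict for one or two observations.} For $n\le2$, Theorem~\ref{thm:two} gives a formula for the greatest valid monotone bound and shows that it is admissible.
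\end{itemize}

The negative results come from one obstruction involving four observations, which we isolate in Section~\ref{sec:four}. Sections~\ref{sec:finite} and~\ref{sec:interval} locate it inside the two problems for general $n$.

\subsection{Some basic definitions}

Fix $\alpha\in(0,1)$. The support $S$ is either $[0,1]$ or a finite subset of $[0,1]$ containing $0$. We write $\mu(F)$ for the mean of $F$, $\delta_v$ for the point mass at $v$, and $1_U$ for the indicator of $U$.

\begin{definition}[samples and the natural order]
A \textbf{sample} is a tuple $\x\in S^n$ with $x_1\le\dots\le x_n$. We identify sets and functions of samples with symmetric sets and functions on $S^n$. In the \textbf{natural order}, $\x\le\x'$ means $x_i\le x'_i$ for all $i$. An \textbf{upper set} is a set that is closed upward in this order.
\end{definition}

\begin{definition}[valid and admissible bounds]
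A \textbf{bound} is a Borel function $B$ from samples to $[-\infty,\infty]$. Its \textbf{error set} under $F$ is $\{B>\mu(F)\}$. It is \textbf{valid} if $\PF(B>\mu(F))\le\alpha$ for every distribution $F$ on $S$. A bound $C$ \textbf{dominates} $B$ if $C\ge B$ and $C\ne B$. A valid bound is \textbf{admissible} if no valid bound dominates it.
\end{definition}

\begin{definition}[monotone functions]
A symmetric function is \textbf{monotone} if it is nondecreasing in each coordinate, and \textbf{strictly monotone} if it is strictly increasing in each coordinate. Continuous bounds are understood to be real-valued.
\end{definition}

\begin{lemma}[finitely many atoms suffice]\label{lem:atoms}
If $B$ is not valid, then $\PF(B>\mu(F))>\alpha$ for some finitely supported $F$.
\end{lemma}
\begin{proof}
Take a distribution $F$ for which validity fails. Then $\PF(B>t)>\alpha$ for some $t>\mu(F)$. Let $F_N$ be the empirical distribution of $N$ draws from $F$. Almost surely $\mu(F_N)\to\mu(F)$. By the law of large numbers for $U$-statistics, also $\Pr_{F_N}(B>t)\to\PF(B>t)$. So some realization of some $F_N$ has the required property.
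\end{proof}

We use the inequality of \citet{LoomisWhitney1949} in its form for product measures \citep{Finner1992}. Let $G$ be a finitely supported distribution, let $A$ be a set of $k$-tuples of its atoms with $k\ge2$, and let $A_i$ be the projection of $A$ that deletes coordinate $i$. Then
\begin{equation}\label{eq:LW}
G^k(A)^{k-1}\le\prod_{i=1}^kG^{k-1}(A_i).
\end{equation}

\section{Samples of size one and two}

If a monotone bound errs at $\x$, it errs at every sample above $\x$. Every valid monotone bound $B$ therefore satisfies
\begin{equation}\label{eq:envelope}
B(\x)\le B_n(\x):=\inf\bigl\{\mu(F):\PF(\{\x':\x'\ge\x\})>\alpha\bigr\}.
\end{equation}
Optimizations of this type, over sets of outcomes that are not nested, go back to \citet{Fienberg1977}. They carry no general guarantee of validity. For $n\le2$ we prove validity by reducing the number of atoms, in the spirit of \citet{HoeffdingShrikhande1955}.

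\begin{theorem}[a greatest monotone bound for $n\le2$]\label{thm:two}
We have $B_1(a)=\alpha a$ and, for $a\le b$,
\[
B_2(a,b)=\min_{1-\sqrt{1-\alpha}\,\le\, s\,\le\,\sqrt\alpha}\Bigl(a\,\frac{\alpha-s^2}{2s}+bs\Bigr).
\]
For $n\le2$, the bound $B_n$ is continuous, strictly monotone and admissible, and it dominates every other valid monotone bound.
\end{theorem}
\begin{proof}
For $n=1$, validity is Markov's inequality. Distributions on $\{0,a\}$ show that no valid bound exceeds $\alpha a$ at $a$. Now let $n=2$.

\textbf{The formula.} If $F$ gives mass $u$ to $[a,b)$ and mass $s$ to $[b,1]$, then the probability in \eqref{eq:envelope} is $s^2+2su$, and $\mu(F)\ge au+bs$. Conversely, $u\delta_a+s\delta_b+(1-u-s)\delta_0$ has this mean and at least this probability. Eliminating $u$ from $s^2+2su=\alpha$ gives the formula, and hence continuity. The minimizer has $s>0$. If $a<b$ it also has $u>0$, because the derivative at $s=\sqrt\alpha$ is $b-a$. Strict monotonicity follows.

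\textbf{Validity.} Suppose that a finitely supported distribution with mean $t$ gives $E=\{B_2>t\}$ probability above $\alpha$. Among distributions on its support with mean at most $t$, let $F$ maximize $\PF(E)$ and, subject to this, have the fewest atoms.

Suppose that $F$ has atoms $y<z$ with $(y,y)\in E$. There is an atom $w$ with $(w,z)\in E$ and $(w,y)\notin E$, since otherwise the mass at $z$ could be moved to $y$. Then $w<y$ and $(w,w)\notin E$. Write $y=\theta w+(1-\theta)z$. In the direction $\theta\delta_w-\delta_y+(1-\theta)\delta_z$, the mean is constant and $\PF(E)$ is a quadratic with leading coefficient $2\theta-\theta^2>0$. This contradicts maximality.

So only the largest atom $b$ has $(b,b)\in E$, and every pair of atoms in $E$ contains $b$. Let $a$ be the least atom with $(a,b)\in E$. The pairs of atoms in $E$ are exactly those at or above $(a,b)$. Hence $B_2(a,b)\le t$, a contradiction.

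\textbf{Admissibility.} Suppose that $C\ge B_2$ and $C(a,b)>B_2(a,b)$. The infimum in \eqref{eq:envelope} is approached by distributions on $\{0,a,b\}$. The only samples at or above $(a,b)$ that they produce are $(a,b)$ and $(b,b)$. At both, $C$ exceeds $B_2(a,b)$, so $C$ is invalid. The final assertion follows from \eqref{eq:envelope}.
\end{proof}

\section{An obstruction involving four observations}\label{sec:four}

An admissible bound cannot be raised at any sample. So for each sample there is a distribution that can produce it and that nearly exhausts the error probability $\alpha$. We study these distributions when four observations lie just below $1$. We describe each observation by its \emph{shortfall} from $1$. We describe the bound by its \emph{cost}, which is the amount it loses because of those shortfalls. A monotone bound has a monotone cost.

In this section all objects may depend on a parameter $\e$ that tends to $0$ along a sequence. Asymptotic notation refers to this limit, and we pass to subsequences freely.

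\subsection{Costs and witnesses}

\begin{definition}[cost]\label{def:cost}
Let $0\in V\subseteq[0,\infty)$. A symmetric monotone function $L:V^4\to[0,\infty)$ is a \textbf{cost} if it has the following property. Let $G$ be a finitely supported distribution on $V$ with mean $m$, let $D\subseteq V^4$ be nonempty, finite and symmetric, and put $p=1-G^4(D)$. Whenever $m+p\to0$,
\begin{equation}\label{eq:cost}
\max_DL\ge m-p-o(m+p).
\end{equation}
\end{definition}

In suitable units, \eqref{eq:cost} will follow from validity. The next definition records what will follow from admissibility. (A witness criterion for admissibility also appears in \citet{Ming2026}.)

\begin{definition}[witness]
Let $\y=(y_1,y_2,y_3,0)\in V^4$ with $y_1\ge y_2\ge y_3>0$, and suppose that $\lambda=L(\y)$ is positive and tends to $0$. Let $G$ be a finitely supported distribution on $V$ with mean $m$, and let $A$ be a symmetric upper set in $[0,\infty)^4$. Put
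\[
p=G^4(A),\qquad \ell(v)=4\,G^3\{\z:(v,\z)\in A\}.
\]
The pair $(G,A)$ is a \textbf{witness} for $\y$ if the following hold.
\begin{itemize}
\item[(W1)] Both $p$ and the largest atom tend to $0$. There are atoms $\hat y_j=(1+o(1))y_j$ for $j=1,2,3$, and an atom $\hat y_4=o(\lambda)$.
\item[(W2)] The largest cost of a tuple of atoms outside $A$ is at most $(1+o(1))\lambda$. Also $(\hat y_1,2y_2,\hat y_3,0)\in A$.
\item[(W3)] $\lambda=m-p+o(m+p)$.
\item[(W4)] There are $\gamma\to1$ and $\beta=4p-m+o(m+p)$ such that $\ell(v)\le\beta+\gamma v$ at every atom $v$.
\end{itemize}
\end{definition}

\subsection{The shape of a witness}

A witness may have any number of atoms. Even so, three of its tail probabilities control $\lambda$. Put
\[
h_1=8\lambda^{1/2},\quad h_2=8\lambda^{2/3},\quad h_3=8\lambda^{3/4},\quad h_4=8\lambda,
\qquad Q_j=G\bigl((h_{j+1},\infty)\bigr)\quad(j=1,2,3),
\]
and
\[
\Phi(a,b,c)=6a^2+8b^3+3c^4+36ac^2 .
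\]

\begin{lemma}[three scales]\label{lem:scales}
Every witness has the following properties.
\begin{enumerate}
\item[(a)] For $j\le4$, a tuple of atoms with $j$ entries above $h_j$ lies in $A$. Moreover $m,p=O(\lambda)$, and $Q_j=O(\lambda^{1/(j+1)})$ for $j\le3$.
\item[(b)] With $(c_1,c_2,c_3)=(12,12,4)$, every atom $v>h_{j+1}$ satisfies $c_jQ_j^{\,j}\le(1+o(1))v+O(\lambda)$.
\item[(c)] $\lambda\le\Phi(Q_1,Q_2,Q_3)+o(\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that a tuple of atoms outside $A$ has $j$ entries above $h_j$, and let $v$ be the least of them. Let $D$ consist of the tuples on $\{0,v\}$ with at most $j$ entries equal to $v$. By (W2) and monotonicity, $\max_DL\le(1+o(1))\lambda$. Apply \eqref{eq:cost} to the distribution on $\{0,v\}$ whose mass at $v$ is $\lambda^{1/(j+1)}$ if $j\le3$, and $1$ if $j=4$. Its mean is at least $8\lambda$, and it misses $D$ with probability at most $6\lambda$. Thus $\max_DL\ge(2-o(1))\lambda$, a contradiction.

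An atom $v>h_1$ would now have $\ell(v)=4$, contrary to (W4), so there is none. Also $Q_j^{\,j+1}\le p$. By (W3),
\[
(1-o(1))p\le m\le h_4+\sum_{j=1}^3h_jQ_j\le8\lambda+8\sum_{j=1}^3\lambda^{j/(j+1)}p^{1/(j+1)}.
\]
Dividing by $\lambda$ shows that $p/\lambda$ is bounded. The other estimates follow.

(b) By (a), a tuple containing $v$ and $j$ further entries above $h_{j+1}$ lies in $A$. Hence $\ell(v)\ge(1-o(1))\,4\binom3jQ_j^{\,j}$. Now use (W4), where $\beta=O(\lambda)$.

(c) Let $I_j$ be the set of atoms in $(h_{j+1},h_j]$ for $j\le3$, and let $I_4$ be the set of atoms in $[0,h_4]$. Put $(\theta_1,\theta_2,\theta_3,\theta_4)=(\frac12,\frac13,\frac14,0)$. Then $G(I_j)=O(\lambda^{\theta_j})$, and (W4) gives $\ell=O(\lambda^{1-\theta_j})$ on $I_j$.

Consider a box $R=I_{j_1}\times\dots\times I_{j_4}$, and put $\theta=\sum_i\theta_{j_i}$. If $\theta>1$, then $G^4(R)=o(\lambda)$. Suppose that $\theta<1$. Since $A$ is an upper set, the $i$th projection of $A\cap R$ lies in $\{\z:(\max I_{j_i},\z)\in A\}$. It therefore has probability $O(\lambda^{1-\theta_{j_i}})$. By \eqref{eq:LW},
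\[
G^4(A\cap R)=O(\lambda^{(4-\theta)/3})=o(\lambda).
\]
Up to permutation, the index patterns with $\theta=1$ are $(1,1,4,4)$, $(2,2,2,4)$, $(3,3,3,3)$ and $(1,3,3,4)$. Therefore
\[
p\le6Q_1^2+4Q_2^3+Q_3^4+12Q_1Q_3^2+o(\lambda).
\]
Two entries above $h_2$, or three above $h_3$, already put a tuple in $A$. Hence
\[
\ell(\hat y_4)\ge12Q_1^2+4Q_2^3-o(\lambda).
\]
Finally, (W4) gives $m\le4p-\ell(\hat y_4)+o(\lambda)$, so (W3) gives $\lambda\le3p-\ell(\hat y_4)+o(\lambda)$. Substituting the last two displays proves (c).
\end{proof}

\subsection{Three tuples that cannot all have witnesses}

Define six shortfalls by
\begin{equation}\label{eq:six}
v_1=12\e^6,\quad v_2=48\e^8,\quad v_3=4\e^9,\qquad
w_1=\e^{15/2},\quad w_2=\e^{17/2},\quad w_3=\e^{10}.
\end{equation}
For small $\e$ we have $v_1>w_1>v_2>w_2>v_3>w_3$. Let $\y^*=(v_1,v_2,v_3,0)$, and let $\y^{(j)}$ be obtained from $\y^*$ by replacing $v_j$ with $w_j$.

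\begin{lemma}[the obstruction]\label{lem:obstruction}
Let $L$ be a cost on a set containing the shortfalls \eqref{eq:six}. If $L(\y^*)=O(\e^{12})$, then $\y^{(1)},\y^{(2)},\y^{(3)}$ cannot all have witnesses.
\end{lemma}
\begin{proof}
Suppose that they do. Each has cost $\lambda=O(\e^{12})$ by monotonicity, so its witness has $\hat y_i>h_{i+1}$ for $i=1,2,3$. Lemma~\ref{lem:scales}(b) bounds the upper limits of $Q_1/\e^6$, $Q_2/\e^4$ and $Q_3/\e^3$ by $1$, $2$ and $1$. For $\y^{(j)}$, the $j$th of these limits is $0$. Now
\[
\Phi(0,2,1)=67,\qquad\Phi(1,0,1)=45,\qquad\Phi(1,2,0)=70 .
\]
By Lemma~\ref{lem:scales}(c), all three costs are at most $(70+o(1))\e^{12}$.

Let $D$ consist of the tuples on $\{0,v_1,v_2,v_3\}$ that, up to permutation, lie at or below one of
\[
(v_2,v_2,v_3,0),\qquad(v_1,v_3,v_3,0),\qquad(v_1,v_2,0,0).
\]
These lie below $\y^{(1)}$, $\y^{(2)}$ and $\y^{(3)}$ respectively, so $\max_DL\le(70+o(1))\e^{12}$.

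Let $G$ put masses $\e^6,2\e^4,\e^3$ at $v_1,v_2,v_3$, and the rest at $0$. Its mean is $m=112\e^{12}$. The minimal tuples of atoms outside $D$ are the permutations of
\[
(v_1,v_1,0,0),\quad(v_2,v_2,v_2,0),\quad(v_3,v_3,v_3,v_3),\quad(v_1,v_2,v_3,0).
\]
The tuples at or above the last of these have probability $O(\e^{13})$. Hence $p=(6+32+1+o(1))\e^{12}$. By \eqref{eq:cost}, $\max_DL\ge(73-o(1))\e^{12}$, a contradiction.
\end{proof}

\begin{remark}
The last step works because $\y^*$ has negligible probability, that is, because $\frac12+\frac13+\frac14>1$. With three observations there are only two scales, and $\frac12+\frac13<1$. This is where our argument needs $n\ge4$.
\end{remark}

\section{Non-existence on a finite support}\label{sec:finite}

Fix $n\ge4$. Let $V$ consist of $0$ and the six shortfalls \eqref{eq:six}, and consider the eight-point support
\[
S_\e=\{0\}\cup\{1-v/4:v\in V\}.
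\]
For the next two lemmas, suppose that along a sequence $\e\to0$ there is a monotone admissible bound $B$ on $S_\e$. Since $\max(B,0)$ is valid, $B\ge0$. Validity under $\delta_0$ then gives $B(\zero)=0$.

For $\z\in V^j$, let $s(\z)$ be the sample with the $j$ entries $1-z_i/4$ and with $n-j$ zeros. Put
\[
g_j(\pi)=\binom nj\pi^j(1-\pi)^{n-j},\qquad H_d=\sum_{j\ge d}g_j,\qquad\text{so that}\qquad H_d'(\pi)=\frac{d\,g_d(\pi)}{\pi}.
\]
For $1\le d\le4$, let $\pi_d\in(0,1)$ solve $H_d(\pi_d)=\alpha$. Applying \eqref{eq:envelope} to distributions on $\{0,1\}$ shows that $B(s(\z))\le\pi_d$ for $\z\in V^d$. Define
\[
L_d(\z)=d\bigl(1-B(s(\z))/\pi_d\bigr)\ge0,\qquad\z\in V^d .
\]
We describe a distribution $F$ on $S_\e$ by the probability $\pi$ of a nonzero value and the conditional law $G$ of the shortfall $v$. If $G$ has mean $m$, then $\mu(F)=\pi(1-m/4)$. Note that $m\to0$ automatically.

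\begin{lemma}[a consequence of validity]\label{lem:finitecost}
Let $D\subseteq V^d$ be nonempty and symmetric, and suppose that $p=1-G^d(D)\to0$. Then $\max_DL_d\ge\frac d4m-p-o(m+p)$. In particular, $L_4$ is a cost.
\end{lemma}
\begin{proof}
Let $E$ be the upward closure of $s(D)$. If a sample with more than $d$ nonzero entries lies outside $E$, then every $d$ of its first $d+1$ shortfalls form a tuple outside $D$. By \eqref{eq:LW}, this has conditional probability at most $p^{1+1/d}$. Thus
\[
\PF(E)\ge H_d(\pi)-g_d(\pi)p-p^{1+1/d}.
\]
The right side exceeds $\alpha$ for values of $\pi$ arbitrarily close to a number of the form $\pi_d(1+p/d+o(p))$. For these values, validity requires $\min_{s(D)}B\le\pi(1-m/4)$. Rearranging proves the claim.
\end{proof}

Now fix $\y\in V^4$, and put
\[
b=B(s(\y)),\qquad E=\{B>b\}\cup\{s(\y)\},\qquad E_j=\{\z\in V^j:s(\z)\in E\}.
\]
Let $d$ be the least $j$ for which $E_j$ is nonempty. Then $1\le d\le4$ and $b\le\pi_d$. We may assume that $d$ does not depend on $\e$. Let $A$ be the complement in $[0,\infty)^d$ of the downward closure of $E_d$.

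\begin{lemma}[a consequence of admissibility]\label{lem:finitewitness}
There is a distribution $G$ on $V$, with an atom at each entry of $\y$, that has the following properties. Put $p=G^d(A)$ and $\ell(v)=d\,G^{d-1}\{\z:(v,\z)\in A\}$. Then $p\to0$ and
\begin{equation}\label{eq:value}
d(1-b/\pi_d)=\tfrac d4m-p+o(m+p)+O(\e^{20}).
\end{equation}
At every atom, $\ell(v)\le\beta+\gamma v$, where $\gamma\to d/4$ and $\beta=dp-\gamma m+o(p)+O(\e^{20})$.
\end{lemma}
\begin{proof}
Choose $0<\eta<\e^{20}$ so that $B$ takes no value in $(b,b+\eta]$. Raising $B$ by $\eta$ at $s(\y)$ destroys validity. So some $F$ has $b\le\mu(F)<b+\eta$ and $\PF(E)>\alpha$. Replace $F$ by a maximizer of $\PF(E)$ among distributions with the same mean, and describe it by $(\pi,G)$. Since $B$ is valid, $s(\y)$ has positive probability under $F$. With $p_j=1-G^j(E_j)$,
\begin{equation}\label{eq:PE}
\alpha<\PF(E)=H_d(\pi)-\sum_{j\ge d}g_j(\pi)p_j .
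\end{equation}
Hence $\pi_d<\pi\le(\pi_d+\eta)/(1-m/4)$. It follows that $\pi\to\pi_d$, $b\to\pi_d$, and $p_j\to0$ for $j\ge d$.

Let $\bar E$ be the upward closure of $E$. By monotonicity, $B\ge b$ on $\bar E$. For $t<b/\mu(F)$, validity under $tF+(1-t)\delta_0$ gives $t^n\PF(\bar E)\le\alpha$. Thus
\[
\alpha<\PF(E)\le\PF(\bar E)\le\alpha+O(\eta).
\]
Consequently $p_d=p+O(\eta)$. As in Lemma~\ref{lem:finitecost}, also $p_j\le p^{1+1/d}+O(\eta)$ for $j>d$. Now \eqref{eq:PE} yields $\pi/\pi_d=1+p/d+o(p)+O(\eta)$, which proves \eqref{eq:value}.

Finally, vary the masses of the atoms of $G$, keeping the mean of $F$ fixed by setting $\pi=\mu(F)/(1-m/4)$. The partial derivative in $\pi$ of the right side of \eqref{eq:PE} is $(1+o(1))\,d\,g_d(\pi)/\pi$. Stationarity therefore gives a constant $\beta$ and a number $\gamma\to d/4$ such that, at every atom $v$,
\[
\sum_{j\ge d}\frac{g_j(\pi)}{g_d(\pi)}\;j\,G^{j-1}\{\z:(v,\z)\notin E_j\}=\beta+\gamma v .
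\]
The left side is at least $\ell(v)$. Its average under $G$ is $dp+o(p)+O(\eta)$, which determines $\beta$.
\end{proof}

\begin{theorem}[non-existence on eight points]\label{thm:finite}
Let $n\ge4$ and $\alpha\in(0,1)$. For all sufficiently small $\e$, no monotone bound on the support $S_\e$ is admissible.
\end{theorem}
\begin{proof}
Otherwise the two lemmas above apply along a sequence. We verify that $L=L_4$ contradicts Lemma~\ref{lem:obstruction}.

\textbf{For $\y^*$ we have $d=4$.} Suppose that $d<4$, and take $G$ from Lemma~\ref{lem:finitewitness}. By monotonicity, no sample strictly below $s(\y^*)$ lies in $E$. So the last $d$ entries of $\y^*$ form a tuple in $A$. If $d=1$, this gives $p=1$. If $d=2$, it gives $\ell(v_3)=2$. Both contradict the lemma.

Let $d=3$, so that $(v_2,v_3,0)\in A$. Then
\[
T:=G([v_2,\infty))\le\ell(v_3)=O(\e^9+p).
\]
Let $N$ be the set of atoms $v$ with $(v,v,v)\in A$. Then $G(N)^3\le p$, and every triple of atoms in $A$ has its largest entry in $N$. Atoms below $v_2$ are at most $w_2$. Hence
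\[
p\le\sum_{v\in N}G(\{v\})\ell(v)\le|\beta|\,p^{1/3}+\gamma\bigl(Tv_1+p^{1/3}w_2\bigr)
=o(p)+O\bigl(\e^{15}+p^{1/3}\e^{17/2}\bigr).
\]
Thus $p=O(\e^{51/4})$. Since $0$ is an atom, $\beta\ge0$, so $m=O(\e^{51/4})$ as well. The left side of \eqref{eq:value} is therefore $o(\e^{12})$.

On the other hand, $\ell(v_1)\to0$, so $(v_1,0,0)\notin A$. Hence the left side of \eqref{eq:value} is at least $L_3(v_1,0,0)$. Apply Lemma~\ref{lem:finitecost} with mass $\e^6$ at $v_1$ and the rest at $0$. It gives $L_3(v_1,0,0)\ge(9-3-o(1))\e^{12}$, a contradiction.

\textbf{Witnesses exist.} For $\y^{(j)}$ the value $b$ is at least as large as for $\y^*$, so again $d=4$. For each of these four tuples, \eqref{eq:cost} with mass $y_1/12$ at $y_1$ gives $\lambda\ge(1-o(1))y_1^2/24$. Thus $\e^{20}=o(\lambda)$, and Lemma~\ref{lem:finitewitness} gives (W1), (W3) and (W4) with $\hat y_j=y_j$. Condition (W2) holds because members of $E_4$ have cost at most $\lambda$ and none lies strictly above $\y$.

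\textbf{The cost of $\y^*$ is $O(\e^{12})$.} Suppose instead that $\lambda=L(\y^*)$ satisfies $\lambda/\e^{12}\to\infty$. By Lemma~\ref{lem:scales}(c), there is $j\in\{1,2,3\}$ for which $Q_j/\lambda^{1/(j+1)}$ is bounded away from $0$. By Lemma~\ref{lem:scales}(b),
\begin{equation}\label{eq:anyatom}
\lambda=O(v^{(j+1)/j})\qquad\text{for every atom }v>h_{j+1}.
\end{equation}
It suffices to show that $v_j>h_{j+1}$, since \eqref{eq:anyatom} then gives $\lambda=O(\e^{12})$.

For $j=1$ this holds because $Q_1>0$ and $v_1=\max V$. Let $j\in\{2,3\}$. By (W2), $(v_1,v_1,v_3,0)\in A$. So $G(\{v_1\})^2\le\ell(v_3)=O(\e^9+\lambda)$, and $G(\{v_1\})=o(\lambda^{1/3})=o(Q_j)$. Hence some atom $v\le w_1$ exceeds $h_{j+1}$. For $j=2$, \eqref{eq:anyatom} gives $h_3=O(w_1^{9/8})=o(v_2)$. For $j=3$, it gives $h_4=O(w_1^{4/3})=o(v_3)$.

The last two steps together contradict Lemma~\ref{lem:obstruction}.
\end{proof}

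\begin{remark}
Admissible bounds always exist on a finite support \citep{LMB2025}. On $S_\e$, each of them strictly decreases at some sample when one observation is raised. In the terminology of that paper, every total order extending the natural order yields a Buehler bound with a breakable tie.
\end{remark}

\section{Non-existence on the unit interval}\label{sec:interval}

On $[0,1]$ there are no gaps in the support to restrict a witness. We instead work near the sample $\one=(1,\dots,1)$ and fix observations one at a time until four remain.

We treat two cases together. In the \textbf{pointwise case}, a \textbf{patch} at a tuple is the set of its permutations. In the \textbf{strict case}, a patch is any symmetric, relatively open set containing the tuple, and the functions $B$ and $L$ below are required to be strictly monotone.

\subsection{Corner problems}

Fixing an observation changes the form of the validity constraint. The following class of constraints is closed under this operation.

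\begin{definition}[profile]
A \textbf{profile} is a continuous convex function $\Psi$ on $[0,\infty)^2$ that is nondecreasing in each argument, is smooth near $(1,1)$, and satisfies $\Psi(1,1)=0$ and $\partial_2\Psi(1,1)>0$.
\end{definition}

For a finitely supported distribution $G$ on $[0,1)$ with mean $m$, put $\nu=G/(1-m)$. These $\nu$ are exactly the finitely supported measures with $\int(1-v)\,d\nu=1$. Write $|\nu|$ for the total mass. For a symmetric set $D$ of $k$-tuples, with $p=1-G^k(D)$, put
\[
J(G,D)=\Psi\bigl(|\nu|,\nu^k(D)\bigr)=\Psi\Bigl(\frac1{1-m},\frac{1-p}{(1-m)^k}\Bigr).
\]

\begin{definition}[corner problem]
Fix a profile $\Psi$, an integer $k\ge4$ and $r\in(0,1)$. A symmetric function $L$ on $[0,r]^k$ is \textbf{feasible} if $J(G,D)\le\max_DL$ for all finitely supported $G$ on $[0,r]$ and all nonempty, finite, symmetric $D\subseteq[0,r]^k$.

If $L$ is feasible, continuous and monotone, with $L(\zero)=0$, then $(\Psi,L)$ is a \textbf{corner problem of order $k$}. It is \textbf{saturated} if $L-\eta1_U$ is infeasible for every $\eta>0$ and every patch $U$ at every $\y\ne\zero$ in some neighborhood of $\zero$.
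\end{definition}

In any corner problem,
\begin{equation}\label{eq:positive}
L(v,0,\dots,0)>0\qquad\text{for }v>0 .
\end{equation}
To see this, give $v$ a small mass $q$ and put the rest at $0$. Let $D$ consist of the tuples on $\{0,v\}$ with at most one entry $v$. Then $|\nu|\ge1$ and $\nu^k(D)=1+kqv+O(q^2)$, so $J>0$.

\begin{lemma}[from bounds to corner problems]\label{lem:corner}
Let $n\ge4$, and let $B$ be a valid, continuous, monotone bound on $[0,1]$. Suppose that $B+\eta1_U$ is invalid for every patch $U$ and every $\eta>0$. Then there is a saturated corner problem of order $n$.
\end{lemma}
\begin{proof}
Put $W_r=\{B>B(1-r,1,\dots,1)\}$. By monotonicity, $W_r\subseteq(1-r,1]^n$.

\textbf{The value at $\one$.} By \eqref{eq:envelope}, $t=B(\one)\le\alpha^{1/n}$. Suppose that the inequality is strict, and choose $r$ with $t+r<(1-r)\alpha^{1/n}$. Let $U=\{\one\}$ in the pointwise case and $U=W_r$ in the strict case. If raising $B$ by $r$ on $U$ creates a new error under $F$, then $B(\x)\le\mu(F)<t+r$ for some $\x\in U$. Every error then lies in $U$, and Markov's inequality gives $\PF(U)\le(\mu(F)/(1-r))^n<\alpha$. So the raised bound is valid, a contradiction. Hence $B(\one)=\alpha^{1/n}$.

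Now choose $r$ so small that $(1-r)^n>\alpha$ and $B>0$ on $[1-r,1]^n$. Define
\[
\Psi(M,\rho)=\rho-1,\qquad L(\y)=\alpha B(\one-\y)^{-n}-1\quad(\y\in[0,r]^n).
\]

\textbf{Feasibility.} Suppose that $\rho=(1-p)/(1-m)^n$ exceeds $1+\max_DL$. Then $1-p>\alpha$. Take $\pi$ slightly above $(\alpha/(1-p))^{1/n}$. Let $F$ produce $1-v$, with $v$ drawn from $G$, with probability $\pi$, and $0$ otherwise. Then $\PF(\one-D)>\alpha$. The mean of $F$ is slightly above $(\alpha/\rho)^{1/n}$, and hence below $\min_{\one-D}B$. This contradicts validity.

\textbf{Saturation.} By \eqref{eq:positive}, $W_r$ is a neighborhood of $\one$. It suffices to treat patches $U$ with $\one-U\subseteq W_r$. Given $\eta$, raise $B$ on $\one-U$ by so little that $L$ falls by at most $\eta$. By Lemma~\ref{lem:atoms}, the new error set has probability above $\alpha$ under some finitely supported $F$. As before, this error set lies in $W_r$.

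Let $\pi=F([1-r,1])$, and let $G$ be the law of $1-X$ given $X\ge1-r$, where $X$ has law $F$. Let $D$ consist of the tuples $\y$ of atoms of $G$ for which $\one-\y$ is an error. Then $\pi^n(1-p)>\alpha$ and $\mu(F)\ge\pi(1-m)$. Therefore
\[
J(G,D)>\alpha\mu(F)^{-n}-1>\max_D(L-\eta1_U).\qedhere
\]
\end{proof}

Part (b) of the next lemma adapts the pair-covering argument for Lagrangians of graphs and hypergraphs, due to \citet{MotzkinStraus1965} and \citet{FranklRodl1984}.

\begin{lemma}[blocking pairs]\label{lem:block}
In a saturated corner problem, let $\y\ne\zero$ be near $\zero$. For every sufficiently small patch $U$ at $\y$ and sufficiently small $\eta>0$, there are $G$ and $D$ with
\[
J(G,D)>\sigma:=\max_D(L-\eta1_U)\ge0
\]
such that the following hold.
\begin{enumerate}
\item[(a)] Some $\hat\y\in D\cap U$ consists of atoms of $G$ and has $L(\hat\y)>\sigma$.
\item[(b)] $G$ maximizes $J(\cdot,D)$ among distributions on its own support, and any two distinct atoms occur together in a member of $D$.
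\item[(c)] As $U$ shrinks and $\eta\to0$, both $J(G,D)$ and $\max_DL$ tend to $L(\y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:positive} we may assume that $L\ge\eta$ on $U$. Take a pair $(G,D)$ showing that $L-\eta1_U$ is infeasible. Replace $G$ by a maximizer of $J(\cdot,D)$ on its support, chosen to have the fewest atoms.

Feasibility of $L$, applied to $\{\z\in D:L(\z)\le\sigma\}\cup\{\zero\}$, shows that some $\hat\y\in D$ with $L(\hat\y)>\sigma$ has positive probability. This tuple must lie in $U$, which proves (a). Part (c) follows from
\[
L(\hat\y)-\eta\le\sigma<J(G,D)\le\max_DL\le\sigma+\eta<L(\hat\y)+\eta .
\]

For (b), suppose that distinct atoms $u,w$ never occur together in $D$. Move $\nu$ in the direction $\delta_u/(1-u)-\delta_w/(1-w)$, which preserves its normalization. Along this line $|\nu|$ is affine. Also $\nu^k(D)$ is convex, since its coefficients are nonnegative and no monomial involves both varying masses. So $J$ is convex along the line. One endpoint of the permitted segment is then a maximizer with fewer atoms, a contradiction.
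\end{proof}

\subsection{Removing one observation}

Fix a saturated corner problem of order $k$. For small $z>0$, define
\begin{equation}\label{eq:Psiz}
\Psi_z(M,\rho)=\max_{0\le q\le1}\Psi\Bigl(\frac q{1-z}+(1-q)M,\;\;(1-q)^kM^k+\frac{kq}{1-z}(1-q)^{k-1}\rho\Bigr)
\end{equation}
and $\phi(z)=\Psi_z(1,1)$. The expression being maximized has the following meaning. Let $\nu=\frac q{1-z}\delta_z+(1-q)\nu'$, where $\nu'$ is a normalized measure with no atom at $z$. Let $D$ consist of all $k$-tuples of atoms of $\nu'$, together with the permutations of $(z,\y)$ for $\y$ in a symmetric set $D'$ of tuples not containing $z$. Then $J(G,D)$ is this expression, with $M=|\nu'|$ and $\rho=(\nu')^{k-1}(D')$.

\begin{lemma}[one nonzero shortfall]\label{lem:one}
For all sufficiently small $z>0$, the function $\Psi_z-\phi(z)$ is a profile, $\phi(z)=O(z^2)$, and
\[
L(z,0,\dots,0)=\phi(z)<L(z,u,0,\dots,0)\qquad\text{for every }u\in(0,r].
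\]
\end{lemma}
\begin{proof}
\textbf{The profile.} Continuity, convexity and monotonicity are clear from \eqref{eq:Psiz}. Let $f(q,z)$ be the expression maximized there at $M=\rho=1$. Then $f(q,0)<0=f(0,0)$ for $q>0$. With derivatives of $\Psi$ taken at $(1,1)$,
\[
\partial_q^2f(0,0)=-k(k-1)\,\partial_2\Psi<0,\qquad
\partial_qf(0,z)=\frac z{1-z}(\partial_1\Psi+k\,\partial_2\Psi)>0 .
\]
So for small $z$ the maximizer $q$ is unique, interior, nondegenerate and $O(z)$, and $\phi(z)=O(z^2)$. By the implicit function theorem, $\Psi_z$ is smooth near $(1,1)$. Its derivative in $\rho$ is positive there because $0<q<1$.

\textbf{The equality.} Put $\y=(z,0,\dots,0)$. Feasibility gives $L(\y)\ge\phi(z)$. For the converse, apply Lemma~\ref{lem:block} at $\y$.

In the pointwise case, $L\ge L(\y)>\sigma$ at any member of $D$ containing $z$. Such a member is therefore a permutation of $\y$. By part (b), the only atoms are $0$ and $z$, so $J(G,D)\le\phi(z)$.

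In the strict case, $G$ has an atom $\hat z$ that tends to $z$ as $U$ shrinks and $\eta\to0$. By part (c), continuity and strict monotonicity, the remaining entries of the members of $D$ containing $\hat z$ tend uniformly to $0$. In particular, no member contains $\hat z$ twice. By part (b), all the other atoms tend to $0$. Hence $J(G,D)\le\Psi_{\hat z}(1+o(1),1+o(1))\to\phi(z)$.

In both cases, part (c) gives $L(\y)\le\phi(z)$.

\textbf{The strict inequality.} We may assume that $u<z$. Take the maximizing $q$, and let $\nu'=(1-s)\delta_0+s\delta_u/(1-u)$. Let $D$ consist of the tuples on $\{0,u,z\}$ with at most one $u$ and at most one $z$. With $M=1+su/(1-u)$, the value $J(G,D)$ differs by $O(s^2)$ from the expression in \eqref{eq:Psiz} at $(M,M^{k-1})$. That expression equals $\phi(z)$ at $s=0$ and has positive derivative there. Feasibility completes the proof.
\end{proof}

\begin{lemma}[descent]\label{lem:descent}
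If there is a saturated corner problem of order $k\ge5$, then there is one of order $k-1$.
\end{lemma}
\begin{proof}
Fix a nondegenerate compact interval $I$ of sufficiently small positive numbers. Choose $0<r'<\min I$ with $L(r',\dots,r')<\min_I\phi$. By Lemma~\ref{lem:one} and compactness, there is $r''\in(0,r')$ such that
\begin{equation}\label{eq:isolate}
L(z,r'',\dots,r'')<L(z,r',0,\dots,0)\qquad(z\in I).
\end{equation}
For $z\in I$ put $L_z(\y)=L(z,\y)-\phi(z)$ on $[0,r']^{k-1}$, and use the profile $\Psi_z-\phi(z)$. The function $L_z$ is continuous and monotone (strictly so in the strict case), and $L_z(\zero)=0$. It is feasible by the description following \eqref{eq:Psiz}, because $L<\phi(z)$ on $[0,r']^k$. It remains to choose $z$ so that this problem is saturated.

Let $z$ be interior to $I$, let $\y\in[0,r'')^{k-1}$ be nonzero, and let $U'$ be a small patch at $\y$. Apply Lemma~\ref{lem:block} at $(z,\y)$, taking $U$ to be the symmetrization of $I'\times U'$. Here $I'=\{z\}$ in the pointwise case, and $I'$ is a short open interval around $z$ in the strict case. We obtain an atom $\hat z\in I'$.

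By \eqref{eq:isolate} and Lemma~\ref{lem:block}(c), we have $\max_DL<L(\hat z,r',0,\dots,0)$ once $U$ and $\eta$ are small. So in any member of $D$ containing $\hat z$, all remaining entries are below $r'$. By Lemma~\ref{lem:block}(b), every atom other than $\hat z$ is below $r'$.

Let $G'$ be $G$ conditioned on these other atoms. Let $D'$ be the set of tuples $\y'$ of them with $(\hat z,\y')\in D$, which is nonempty by Lemma~\ref{lem:block}(a). Writing $J'$ for the functional of the profile $\Psi_{\hat z}-\phi(\hat z)$, we get
\[
J'(G',D')\ge J(G,D)-\phi(\hat z)>\sigma-\phi(\hat z)\ge\max_{D'}(L_{\hat z}-\eta1_{U'}).
\]
So $L_{\hat z}-\eta1_{U'}$ is infeasible, and it stays so if $U'$ or $\eta$ is enlarged. In the pointwise case $\hat z=z$, and we are done.

In the strict case, fix a nonempty, symmetric, relatively open $U'\subseteq[0,r'')^{k-1}$ and $\eta>0$. We have shown that the set of $z$ for which $L_z-\eta1_{U'}$ is infeasible is dense in $I$. It is also open, since for fixed $(G',D')$ infeasibility is a strict inequality between continuous functions of $z$. Let $U'$ range over a countable base and $\eta$ over the positive rationals. By Baire's theorem some $z$ lies in all these sets, and its problem is saturated.
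\end{proof}

\subsection{Corner problems of order four}

\begin{lemma}[no saturation in order four]\label{lem:orderfour}
There is no saturated corner problem of order $4$.
\end{lemma}
\begin{proof}
Suppose that there is one. With derivatives taken at $(1,1)$, divide $L$ and $J$ by $\partial_2\Psi$, and multiply all shortfalls by $4+\partial_1\Psi/\partial_2\Psi$. In these units, $J$ is a smooth function of $(m,p)$ near the origin, and $J=m-p+O(m^2+p^2)$. So $L$ is a cost in the sense of Definition~\ref{def:cost}.

\textbf{Witnesses exist.} Let $\y=(y_1,y_2,y_3,0)\to\zero$ with $y_1\ge y_2\ge y_3>0$, and put $\lambda=L(\y)$. Apply Lemma~\ref{lem:block}. Take $U$ and $\eta$ so small that $\hat\y$ is as in (W1) and that $J(G,D)$ and $\max_DL$ equal $\lambda+o(\lambda)$. Let $A$ be the complement of the downward closure of $D$. Put $p=G^4(A)$ and $p_D=1-G^4(D)\ge p$.

Every atom occurs in a member of $D$, so the largest atom tends to $0$ by \eqref{eq:positive}. Since $J(G,D)>0$, also $p_D\to0$. This gives (W1). Feasibility, applied to the tuples of atoms outside $A$, shows that $p_D-p=o(\lambda)$. This gives (W3). Stationarity of $G$ gives $\beta$ and $\gamma\to1$ with
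\[
4\,G^3\{\z:(v,\z)\notin D\}=\beta+\gamma v\qquad\text{at every atom }v.
\]
The left side is at least $\ell(v)$, and averaging gives $\beta=4p_D-\gamma m$. This is (W4).

The first part of (W2) is clear. For the second, consider the tuples at or above $(\hat y_1,2y_2,\hat y_3,0)$. In the pointwise case they lie outside $U$ and have $L\ge\lambda>\sigma$, so none is in $D$. In the strict case $L(y_1,2y_2,y_3,0)>\lambda$, so none is in $D$ once $U$ and $\eta$ are small enough. Thus $(G,A)$ is a witness. In addition, any two distinct atoms occur together in a member of $D$.

By Lemma~\ref{lem:obstruction}, it now suffices to prove that $L(\y^*)=O(\e^{12})$.

\textbf{An intermediate tuple.} By Lemma~\ref{lem:one}, there is a constant $K\ge110$ with $L(v_1,0,0,0)<K\e^{12}$ for small $\e$. Suppose that $L(\y^*)>K\e^{12}$ along a sequence. By continuity, there is $\tau\in(0,\e)$ such that
\[
\y=(12\e^6,48\tau^8,4\tau^9,0)\qquad\text{has cost}\qquad\lambda=K\e^{12}.
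\]
Take the witness just constructed for $\y$. Along a subsequence, $(Q_1/\e^6,Q_2/\e^4,Q_3/\e^3)$ has a limit $(\xi_1,\xi_2,\xi_3)$. Lemma~\ref{lem:scales}(c) gives
\begin{equation}\label{eq:K}
K\le\Phi(\xi_1,\xi_2,\xi_3).
\end{equation}
Since $\hat y_1>h_2$, Lemma~\ref{lem:scales}(b) gives $\xi_1\le1$. We show that $\xi_3\le1$ and $\xi_2\le2$. Then $K\le\Phi(1,2,1)=109$, a contradiction.

\textbf{Proof that $\xi_3\le1$.} If $y_2/\e^9$ is bounded away from $0$, then so is $y_3/\e^{81/8}$. Hence $\hat y_3>h_4$, and Lemma~\ref{lem:scales}(b) gives $\xi_3\le1$.

Otherwise we may assume that $y_2=o(\e^9)$ and $\xi_3>0$. By Lemma~\ref{lem:scales}(b), every atom above $h_4$ then exceeds $2y_2$. By (W2), a tuple containing $\hat y_1$ and two further atoms above $h_4$ lies in $A$. Hence
\[
(12-o(1))Q_3^2\le\ell(\hat y_1)\le(12+o(1))\e^6,
\]
and again $\xi_3\le1$.

\textbf{Proof that $\xi_2\le2$.} Suppose that $\xi_2>2$. By Lemma~\ref{lem:scales}(b),
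\begin{equation}\label{eq:bandtwo}
u\ge(12\xi_2^2-o(1))\e^8\qquad\text{for every atom }u>h_3 .
\end{equation}
The atom $\hat y_2$ is too small for this, so $\hat y_2\le h_3$. Thus $y_2=O(\e^9)$ and $y_3=O(\e^{81/8})=o(\e^{10})$. By \eqref{eq:bandtwo}, every atom above $h_3$ exceeds $2y_2$.

By Lemma~\ref{lem:scales}(a), a tuple of atoms with two entries above $h_2$ lies in $A$. The same argument shows that no member of $D$ contains two atoms above $h_2$. So $\hat y_1$ is the only atom above $h_2$, and its mass is $Q_1$. By (W2), a tuple containing $\hat y_1$, $\hat y_3$ and a further atom above $h_3$ lies in $A$. Therefore
\[
Q_1Q_2\le\ell(\hat y_3)=o(\e^{10}).
\]
Hence $\xi_1=0$, and \eqref{eq:K} gives $K\le8\xi_2^3+3$.

Since $Q_2>Q_1$, there is an atom $u\in(h_3,h_2]$. It occurs together with $\hat y_1$ in a member of $D$, so $L(\hat y_1,u,0,0)\le(1+o(1))\lambda$. Apply \eqref{eq:cost} with masses $\e^6$ at $\hat y_1$ and $\xi_2\e^4$ at $u$, the rest at $0$, and the tuples on $\{0,u,\hat y_1\}$ at or below a permutation of $(\hat y_1,u,0,0)$. A tuple is missed exactly when it has two entries $\hat y_1$ or three nonzero entries. Using \eqref{eq:bandtwo}, we obtain
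\[
K\ge(12+12\xi_2^3)-(6+4\xi_2^3)=8\xi_2^3+6 .
\]
This contradicts $K\le8\xi_2^3+3$.
\end{proof}

\subsection{Inadmissibility of continuous monotone bounds}

\begin{theorem}[non-existence on the unit interval]\label{thm:interval}
Let $n\ge4$ and $\alpha\in(0,1)$. Let $B$ be a valid, continuous, monotone bound for the support $[0,1]$.
\begin{enumerate}
\item[(a)] $B$ is not admissible.
\item[(b)] If $B$ is strictly monotone, then there is a valid, continuous, strictly monotone bound $C\ge B$ with $C>B$ on a nonempty open set of samples.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:descent} and~\ref{lem:orderfour}, there is no saturated corner problem of order $n$. By Lemma~\ref{lem:corner}, the bound $B+\eta1_U$ is therefore valid for some patch $U$ and some $\eta>0$. The pointwise case proves (a).

For (b), use the strict case and choose a sample $\x^0\in U$. For $t>0$ and sorted $\x$, put
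\[
C_t(\x)=\max\Bigl\{B(\x),\;\;B(\x^0)+t\Bigl(1+\sum_ix_i\Bigr)-\frac1t\sum_i\max(x_i^0-x_i,0)\Bigr\}.
\]
This bound is continuous and strictly monotone, and $C_t(\x^0)>B(\x^0)$. Suppose that $t\to0$ and $C_t(\x^t)>B(\x^t)$. Every limit point $\x$ of the samples $\x^t$ satisfies $\x\ge\x^0$ and $B(\x)\le B(\x^0)$, and so equals $\x^0$. Thus the set $\{C_t>B\}$ shrinks to $\x^0$, and $C_t-B$ tends to $0$ uniformly. For small $t$ we have $C_t\le B+\eta1_U$, so $C_t$ is valid.
\end{proof}

\begin{remark}
\citet{LMB2025} also propose comparing bounds by their expected value under a prior on $F$. Suppose that the prior gives positive probability to every nonempty open set of samples, as a Dirichlet process with uniform base measure does. By part (b), for $n\ge4$ no continuous, strictly monotone bound maximizes this expected value, even within its own class.
\end{remark}

\section{Summary of results}

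We have asked whether a lower confidence bound on the mean can be both admissible and monotone. For one or two observations it can, and a single explicit bound is best among the valid monotone ones. For four or more observations, at every confidence level, the answer changes. On a suitable eight-point support, every admissible bound violates the natural order. On the unit interval, every admissible bound violates that order or is discontinuous, and every valid, continuous, strictly monotone bound can be improved without leaving that class. Reflecting the observations gives the same conclusions for upper bounds.

The results have limits. They do not cover $n=3$, and they do not exclude a discontinuous monotone admissible bound on $[0,1]$. The proofs use the largest point of the support, so they do not apply to $[0,\infty)$. They also give no lower estimate on the size of the improvement, which may be very small. What they establish is that, for $n\ge4$, samplewise admissibility cannot be used to choose among continuous monotone bounds on an interval, because none of them has it.

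\section{Disclosure}

This paper was written by an AI system. Its proofs have not been refereed or formally verified.

\end{document}
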